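\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\D{\mathbf{D}}
\def\G{\mathbf{G}} \def\H{\mathbf{H}} \def\I{\mathbf{I}} \def\J{\mathbf{J}}
\def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\P{\mathbf{P}} \def\Q{\mathbf{Q}}
\def\W{\mathbf{W}} \def\Sm{\mathbf{S}} \def\Wb{\overline{\mathbf{W}}}
\def\one{\mathbf{1}}
\def\osc{\operatorname{osc}} \def\Var{\operatorname{Var}} \def\prox{\operatorname{prox}}

\begin{document}

\title{Small-step plug-and-play ISTA converges with unfrozen standard nonlocal means, uniformly in the image size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
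Nonlocal means (NLM) is a nonlinear denoiser, since its weights depend on the image. Convergence theorems for plug-and-play (PnP) algorithms with NLM avoid the nonlinearity by freezing the weights after finitely many iterations. In that setting, Gavaskar and Chaudhury proved that PnP-ISTA converges for all small step sizes. We show that freezing is unnecessary. If the usual row-normalized weights are recomputed at every iteration, PnP-ISTA and PnP-ADMM still converge linearly for all step sizes below a threshold. This holds for inpainting, deblurring and superresolution, at every bandwidth, and neither the threshold nor the rate depends on the number of pixels. For kernels bounded below on the search window, all initializations lead to the same limit. For the exact Gaussian kernel, this is true for PnP-ISTA inpainting, and in the other cases for all initializations in a prescribed bounded set. The main step is a Liouville theorem for iterated NLM on the infinite grid.
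\end{abstract}

\section{Introduction}
\label{sec:intro}

Inpainting, deblurring and superresolution ask for an image $x$ given noisy measurements $y\approx\A x$. The variational approach solves
\begin{equation}
\label{eq:var}
\min_x\ f(x)+g(x),\qquad f(x)=\tfrac12\lVert\A x-y\rVert_2^2,
\end{equation}
where $g$ is a regularizer. Algorithms such as ISTA and ADMM access $g$ only through its proximal map, and the plug-and-play (PnP) method \cite{VBW13,Sree16} puts a denoiser in the place of that map. One of the first denoisers used in this way was nonlocal means (NLM) \cite{BCM05}. It has the form $u\mapsto\W(u)u$, where the row-stochastic matrix $\W(u)$ is built from the patches of $u$. The resulting iteration need not minimize anything, so its convergence requires a separate proof.

Gavaskar and Chaudhury \cite[Theorem 4]{GC20} gave such a proof for PnP-ISTA with \emph{frozen} weights, that is, with $\W(u)$ replaced by a fixed matrix $\W$. Suppose that $\W$ is positive exactly on the search windows, that $\A\geqslant0$, and that each row of $\W\A^\top\A$ has more mass inside the window than outside. They showed that the iterates then converge from every initialization for all sufficiently small step sizes. Banerjee and Chaudhury \cite[Theorem 1.1]{BC25} obtained the same conclusion, for ADMM as well, whenever $\W$ is primitive and its left Perron vector $\pi$ satisfies $\pi^\top\A^\top\A\one>0$. Their argument gives no estimate of the threshold. Large step sizes are covered for inpainting, for symmetric denoisers, and for algorithms rewritten in an inner product adapted to $\W$ \cite{NGC21,GAC21,ACK23,SKAC25}. All of these results for kernel denoisers require frozen weights, as does the recent work on learned kernels in \cite{MSC26}.

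Theorems for nonlinear denoisers have other requirements: a denoising strength that tends to zero along the iterations \cite{CWE17}, a Lipschitz bound on the residual together with strong convexity of $f$ \cite{Ryu19}, or a gradient structure \cite{HLP22}. They do not cover standard NLM with an arbitrary fixed bandwidth. The supplement of \cite{GC20} reports an experiment in which the unfrozen iteration appears to settle, and notes that the analysis there does not apply to it. This leaves the following questions:

(i) Does the small-step theorem remain true for the actual, nonlinear NLM denoiser?\\
\indent (ii) Can one step size serve for images of all sizes?

\textbf{Contributions}. We answer both questions, without symmetrizing the denoiser or changing the algorithm.

(i) For a class of self-guided kernel denoisers, PnP-ISTA and PnP-ADMM have a unique fixed point and converge to it linearly from every initialization, provided that the step size is below a threshold independent of the image size (Theorem \ref{thm:main}). The dependence of the weights on the image may be arbitrarily strong, and the window-dominance condition of \cite{GC20} is not needed.

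(ii) We deduce convergence for standard Gaussian NLM at every bandwidth (Theorem \ref{thm:nlm}). To our knowledge, no such result was available for a constant step size.

The threshold in these results comes from a compactness argument and is not explicit. The rate is explicit.

\textbf{Organization}. Section \ref{sec:problem} sets up the iterations, and Section \ref{sec:results} states the results. Their scope and limits are the subject of Section \ref{sec:disc}, and Section \ref{sec:conc} lists open questions. The proofs are in Section \ref{sec:proofs}.

\section{Problem statement}
\label{sec:problem}

A \emph{grid} $\Lambda$ is a product of two sets, each of which is an interval of $\mathbb Z$ or, for periodic boundary conditions, a finite cycle. Images are functions on a finite grid; infinite grids occur only in the proofs. Let $|i-j|$ be the larger of the two coordinate distances between pixels $i$ and $j$, and let $\Lambda_i(\rho)=\{j\in\Lambda:|i-j|\leqslant\rho\}$. We fix integers $1\leqslant r\leqslant R$. The search window is $\Omega_i=\Lambda_i(r)$, and the local oscillation of an image $u$ is
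\[
\osc_i(u)=\max_{\Lambda_i(R)}u-\min_{\Lambda_i(R)}u .
\]
Throughout, $\lVert\cdot\rVert$ is the supremum norm or the matrix norm that it induces, and $\one$ is the all-ones image. Inequalities and absolute values are entrywise, as are squares and positive parts of images. A matrix $\M$ has \emph{range} $\rho$ if $M_{ij}=0$ for $|i-j|>\rho$. Given $\omega\in(0,1)$, we call $\W$ \emph{admissible} if it is row-stochastic, has range $r$, and satisfies $W_{ij}\geqslant\omega$ for $j\in\Omega_i$.

Our main example is $\W(u)=\D(u)^{-1}\K(u)$, where $\D(u)$ is the diagonal matrix of row sums of $\K(u)$, and
\begin{equation}
\label{eq:nlm}
K_{ij}(u)=a_{ij}\exp\Big(-\frac{\min\{d_{ij}(u)^2,\Delta^2\}}{h^2}\Big)\quad(j\in\Omega_i),\qquad K_{ij}(u)=0\quad(j\notin\Omega_i).
\end{equation}
Here $d_{ij}(u)$ is the root-mean-square difference between the patches of $u$ of radius $p\leqslant R-r$ around $i$ and $j$. Positions outside the image are replaced by the nearest pixel. The fixed factors satisfy $0<\alpha\leqslant a_{ij}=a_{ji}\leqslant1$. Standard NLM is the case $a_{ij}=1$, $\Delta=\infty$. A finite $\Delta$ leaves the denoiser unchanged on all images whose values lie in an interval of length $\Delta$. The choice $p=0$ gives the bilateral filter, and $h=\infty$ gives a frozen kernel denoiser.

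Put $\B=\A^\top\A$ and $b=\A^\top y$, so that $\nabla f(x)=\B x-b$. With step size $\gamma>0$, unfrozen PnP-ISTA is
\begin{equation}
\label{eq:ista}
z_k=x_k-\gamma\nabla f(x_k),\qquad x_{k+1}=\W_kz_k .
\end{equation}
There are two versions. One takes $\W_k=\W(x_k)$, as in the experiment of \cite{GC20}. The other takes $\W_k=\W(z_k)$, so that the denoiser is guided by its own input. PnP-ADMM, in its standard Douglas--Rachford form (see, e.g., \cite{Ryu19}), is
\begin{equation}
\label{eq:admm}
x_k=\W(z_k)z_k,\qquad z_{k+1}=z_k-x_k+\prox_{\gamma f}(2x_k-z_k),
\end{equation}
where $\prox_{\gamma f}(u)=u-\gamma\J(\B u-b)$ and $\J=(\I+\gamma\B)^{-1}$.

In each of these three algorithms, take as the state the image from which the weights are computed, and rename it $x_k$. The update becomes
\begin{equation}
\label{eq:iter}
x_{k+1}=\W_kx_k-\gamma\H_k(\B\G_kx_k-b),
\end{equation}
where $\W_k=\W(x_k)$ and, respectively,
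\begin{equation}
\label{eq:cases}
(\H_k,\G_k)=(\W_k,\I),\qquad(\I,\W_k),\qquad(\J,2\W_k-\I).
\end{equation}
Statements about \eqref{eq:iter} refer to all three cases. The other variables in \eqref{eq:ista} and \eqref{eq:admm} are continuous functions of the state, so they converge whenever it does.

\section{Convergence Results}
\label{sec:results}

With frozen weights, \eqref{eq:iter} is affine and one has to bound a spectral radius. With unfrozen weights, two new difficulties appear. Products of different stable matrices can be unstable, so even boundedness is in question. Moreover, two orbits use different weights, and the resulting error does not become small with $\gamma$. We begin with boundedness, under the following conditions on the forward model.

\begin{assumption}
\label{asm:A}
There are constants $\beta\in(0,1]$ and $Y\geqslant0$ such that:
\begin{enumerate}[label=\upshape(\roman*)]
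\item $\B$ has range $R$ and $\lVert\B\rVert\leqslant1$;
\item $\B\one\geqslant0$ and $|b|\leqslant Y\B\one$;
\item every box $\Lambda_i(R)$ contains a pixel $j$ with $(\B\one)(j)\geqslant\beta$.
\end{enumerate}
\end{assumption}

The bound on $\lVert\B\rVert$ is a normalization, since rescaling $\A$ and $y$ together amounts to rescaling $\gamma$. Define
\begin{equation}
\label{eq:const}
\sigma=\beta\omega^R,\qquad m=2R\Big\lceil\frac1\omega\log\frac{96R}{\sigma}\Big\rceil,\qquad T=\Big\lceil\frac{50m}{\sigma}\Big\rceil,\qquad\delta_0=\frac{\sigma\omega^{m+1}}{120\,T}.
\end{equation}

\begin{theorem}
\label{thm:stable}
Let Assumption \ref{asm:A} hold and let $0<\gamma\leqslant\delta_0$. For an arbitrary sequence of admissible matrices $\W_k$, the iterates \eqref{eq:iter} satisfy
\begin{equation}
\label{eq:absorb}
\lVert x_k\rVert\leqslant\max\big\{3Y,\ 2e^{-\gamma\sigma k/8}\lVert x_0\rVert\big\}.
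\end{equation}
In particular, for a fixed admissible $\W$, the matrix $\P=\W-\gamma\H\B\G$ satisfies
\begin{equation}
\label{eq:Pk}
\lVert\P^k\rVert\leqslant2e^{-\gamma\sigma k/8}.
\end{equation}
\end{theorem}

To pass from boundedness to convergence, we must say how the weights depend on the image.

\begin{assumption}
\label{asm:W}
There is a constant $L\geqslant0$ such that:
\begin{enumerate}[label=\upshape(\roman*)]
\item $\W(u)$ is admissible for every image $u$;
\item $\W(0)$ is the row normalization of a symmetric matrix $\K$ of range $r$ with $\omega\leqslant K_{ij}\leqslant1$ for $j\in\Omega_i$;
\item for all images $u,v$ and all pixels $i$,
\begin{equation}
\label{eq:lip}
\sum_j|W_{ij}(u)-W_{ij}(v)|\leqslant L\big(\osc_i(u)+\osc_i(v)\big)\osc_i(u-v).
\end{equation}
\end{enumerate}
\end{assumption}

The constant $L$ need not be small. No matrix $\W(u)$ needs to be symmetric or doubly stochastic, and the kernel need not be positive semidefinite. Both assumptions are easy to check.

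\begin{proposition}
\label{prop:check}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\Delta<\infty$, the denoiser \eqref{eq:nlm} satisfies Assumption \ref{asm:W} with $\omega=\alpha e^{-\Delta^2/h^2}(2r+1)^{-2}$ and $L=2/h^2$.
\item For every nonzero $\A\geqslant0$ and every $y$, Assumption \ref{asm:A} holds after normalization, for some $R,\beta,Y$.
\item For inpainting, Assumption \ref{asm:A} holds with $\beta=1$ and $Y=\lVert y\rVert$ if every $\Lambda_i(R)$ contains an observed pixel.
\item Let $\A$ be periodic convolution with a nonnegative kernel of sum one and radius at most $R/2$, followed by sampling on a set that meets every $\Lambda_i(R/2)$. Then Assumption \ref{asm:A} holds with $Y=\lVert y\rVert$ and with $\beta$ equal to the largest entry of the kernel.
\end{enumerate}
\end{proposition}

Part (iv) covers deblurring and superresolution. The constants in (i), (iii) and (iv) do not involve the image size. From now on we take $Y>0$, which is no restriction because $Y$ can be increased. Our main result is the following.

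\begin{theorem}
\label{thm:main}
There is $\delta>0$, depending only on $r,R,\omega,L,\beta,Y$, with the following property. On any finite grid, if Assumptions \ref{asm:A} and \ref{asm:W} hold and $0<\gamma<\delta$, then the iteration \eqref{eq:iter} with $\W_k=\W(x_k)$ has a unique fixed point $x^\star$. For every initialization $x_0$ and all $k\geqslant0$,
\begin{equation}
\label{eq:rate}
\lVert x_k-x^\star\rVert\leqslant50\max\{Y,\lVert x_0\rVert\}\,e^{-\gamma\sigma k/30}.
\end{equation}
\end{theorem}

The proof has three steps. By Theorem \ref{thm:stable}, every orbit enters a fixed ball. It then becomes locally flat at every pixel, within a number of iterations that is independent of the grid (Lemma \ref{lem:flat}). Finally, two locally flat orbits approach each other (Lemma \ref{lem:contract}).

When $\Delta=\infty$, the weights have no lower bound valid for all images. The next theorem deals with this case.

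\begin{theorem}
\label{thm:nlm}
Let Assumption \ref{asm:A} hold, and use the unfrozen denoiser \eqref{eq:nlm} with $\Delta=\infty$ and any $h\in(0,\infty]$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For every $M$, there is $\delta>0$, depending only on $M,r,R,\alpha,h,\beta,Y$, such that for $0<\gamma<\delta$ all orbits of \eqref{eq:iter} with $\lVert x_0\rVert\leqslant M$ converge linearly to a common limit.
\item For inpainting, there is $\delta>0$, depending only on $r,R,\alpha,h,Y$, such that for $0<\gamma<\delta$ each version of PnP-ISTA has a unique fixed point and converges to it linearly from every initialization.
\item There is $h_0<\infty$, depending only on $r,R,\alpha,Y$, such that for $h\geqslant h_0$ the conclusion of {\upshape(ii)} holds for all $0<\gamma\leqslant1$.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:disc}

The results of \cite{GC20} are recovered as special cases. Under the hypotheses of \cite[Theorem 4]{GC20}, the frozen matrix $\W$ is admissible for some $\omega$, and $\A$ is nonnegative and nonzero. Proposition \ref{prop:check}(ii) and \eqref{eq:Pk} then give convergence for $\gamma\leqslant\delta_0$. This is an explicit, though very conservative, bound of the kind requested in the conclusion of that paper. The inpainting result \cite[Theorem 5]{GC20} is the case $h=\infty$ of Theorem \ref{thm:nlm}(iii). For the mere existence of a threshold with frozen weights, the hypotheses of \cite{BC25} are weaker than ours.

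Independence of the image size is the harder part of Theorem \ref{thm:main}. On a fixed grid, long products of admissible matrices map every bounded image close to a constant \cite{Wolf63}. An argument based on this fact needs a step size so small that the whole reconstruction is almost constant. Our threshold avoids this. Consider \eqref{eq:ista} with $\W_k=\W(x_k)$ and noiseless data $y=\A\xi$. With $\W=\W(x^\star)$ we have $x^\star-\xi=\P(x^\star-\xi)+(\W\xi-\xi)$, so \eqref{eq:Pk} gives
\[
\lVert x^\star-\xi\rVert\leqslant\frac{17}{\gamma\sigma}\max_i\osc_i(\xi).
\]
If $\xi$ samples a fixed continuous scene on finer and finer grids, then with a single step size the algorithm converges on every grid and the reconstruction error tends to zero.

Some restriction on $\gamma$ is necessary, even for $\A=\I$. Take two pixels, $p=0$, $a_{ij}=1$, $\Delta\geqslant1$, $y=(0,1)$ and $\W_k=\W(x_k)$. The iteration \eqref{eq:ista} preserves the set of images with mean $1/2$, and it maps the gap $t=x(2)-x(1)$ to
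\[
\varphi(t)=\big((1-\gamma)t+\gamma\big)\tanh\frac{t^2}{2h^2}.
\]
Here $\varphi(0)=0$ and $\varphi(1)<1$. If $\gamma>2/(e^{1/(4h^2)}-1)$, then $\varphi(1/2)>1/2$, and there is a second fixed point. Thus any threshold that guarantees a unique limit must be exponentially small in $1/h^2$, whereas frozen inpainting allows all $\gamma<2$ \cite{ACK23}. The linear dependence on $\gamma$ of the exponent in \eqref{eq:rate} is also optimal: for $\A=\I$, $y=0$ and constant $x_0$, PnP-ISTA gives $x_k=(1-\gamma)^kx_0$.

Like the theorems of \cite{GC20,BC25} that it extends, Theorem \ref{thm:main} concerns small steps. The weights can vary strongly along the orbit, but the limit is locally flat, so $\W(x^\star)$ is close to $\W(0)$. We prove nothing about convergence when $\gamma$ is of order one and $h$ is small.

\section{Conclusion}
\label{sec:conc}

Small-step convergence of PnP-ISTA and PnP-ADMM with kernel denoisers does not depend on freezing the weights, and it holds uniformly in the image size. Three questions remain:

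(i) Can the threshold in Theorem \ref{thm:nlm} be taken of order $e^{-C/h^2}$, matching the form of the two-pixel obstruction?\\
\indent (ii) For which forward models can the dependence on $M$ be removed from Theorem \ref{thm:nlm}(i)?\\
\indent (iii) Is there a counterpart of Theorem \ref{thm:main} for algorithms with momentum?

\section{Proofs}
\label{sec:proofs}

Two elementary facts are used repeatedly. First, if $\Q$ is a product of $n$ admissible matrices, then
\begin{equation}
\label{eq:reach}
Q_{ij}\geqslant\omega^n\qquad\text{whenever }|i-j|\leqslant nr,
\end{equation}
because $i$ and $j$ are joined by $n$ steps of length at most $r$. Second, if $\W$ and $\W'$ are admissible, the rows of $\W-\W'$ sum to zero, so
\begin{equation}
\label{eq:diff}
\big|\big((\W-\W')u\big)(i)\big|\leqslant\osc_i(u)\sum_j|W_{ij}-W'_{ij}|.
\end{equation}

\begin{proof}[\underline{Proof of Proposition \ref{prop:check}}]
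(i) Only \eqref{eq:lip} needs an argument. For $j\in\Omega_i$, the function $d_{ij}$ is a seminorm bounded by $\osc_i$. Hence $\lambda_j=\log K_{ij}(u)-\log K_{ij}(v)$ satisfies
\[
|\lambda_j|\leqslant h^{-2}\big(\osc_i(u)+\osc_i(v)\big)\osc_i(u-v).
\]
Interpolate linearly between the logarithms of the two kernel rows. The normalized weights $W_{ij}$ have derivative $W_{ij}(\lambda_j-\sum_lW_{il}\lambda_l)$, and the absolute values of these sum to at most $2\max_j|\lambda_j|$.

(ii) Here $\B$ is nonnegative and nonzero. Take $R$ at least the diameter of $\Lambda$, and $\beta=\lVert\B\one\rVert$. If $(\B\one)(j)=0$, then column $j$ of $\A$ vanishes and $b(j)=0$. So a finite $Y$ exists.

(iii), (iv) We have $\A\geqslant0$ and $\A\one=\one$, and the column sums of $\A$ are at most one. Thus $\lVert\B\rVert\leqslant1$, $\B\one=\A^\top\one\geqslant0$ and $|b|\leqslant\lVert y\rVert\B\one$. The support conditions show that $\B$ has range $R$, and that each $\Lambda_i(R)$ contains a pixel whose column in $\A$ has an entry at least $\beta$.
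\end{proof}

The first lemma says that if a nonnegative image has been filtered many times and is small at one pixel, then it is small nearby. It holds on finite and infinite grids.

\begin{lemma}
\label{lem:harnack}
Let $\rho,\ell\geqslant1$ be integers, let $\Q$ be a product of at least $\rho\ell$ admissible matrices, and let $w\geqslant0$ be bounded. If $|i-j|\leqslant\rho$, then
\[
(\Q w)(j)\leqslant\omega^{-\rho\ell}(\Q w)(i)+\rho(1-\omega)^\ell\lVert w\rVert .
\]
\end{lemma}

\begin{proof}
By absorbing the rightmost factors into $w$, we may assume that there are exactly $n=\rho\ell$ factors. By \eqref{eq:reach}, $w\leqslant\omega^{-n}(\Q w)(i)$ on $\Lambda_i(nr)$. Row $j$ of $\Q$ is the law of a Markov chain started at $j$ after $n$ steps. At each step, this chain stays put with conditional probability at least $\omega$. Divide the steps into $\rho$ blocks of length $\ell$. With probability at least $1-\rho(1-\omega)^\ell$, the chain stays put at least once in every block. It then ends within distance $(n-\rho)r+\rho\leqslant nr$ of $i$.
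\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:stable}}]
We claim that for every positive $U\geqslant\max\{\lVert x_0\rVert,2Y\}$,
\begin{equation}
\label{eq:block}
\max_{k\leqslant T}\lVert x_k\rVert\leqslant\tfrac32U,\qquad\lVert x_T\rVert\leqslant(1-\gamma\sigma T/8)\,U .
\end{equation}
By scaling $x_0$ and $b$, we may take $U=1$, so that $|b|\leqslant\B\one/2\leqslant\one/2$. In all cases of \eqref{eq:cases}, $\G_k\one=\one$, $\lVert\G_k\rVert\leqslant3$ and $\lVert\H_k\rVert\leqslant2$. Let $\H_k'=\H_k$ in the first two cases and $\H'_k=\I$ in the third. Then $\H_k'\in\{\W_k,\I\}$ and $\lVert\H_k-\H_k'\rVert\leqslant2\gamma$.

Define $u_0=x_0$ and $u_{k+1}=\W_ku_k$, so that $\lVert u_k\rVert\leqslant1$. If $\lVert x_k\rVert\leqslant3/2$, then $\lVert\B\G_kx_k-b\rVert\leqslant5$. Since $10\gamma T\leqslant1/2$, induction gives $\lVert x_k-u_k\rVert\leqslant10\gamma k$ and $\lVert x_k\rVert\leqslant3/2$ for $k\leqslant T$. This proves the first half of \eqref{eq:block}.

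Put $\Phi_k=\W_{T-1}\cdots\W_{k+1}$, with $\Phi_{T-1}=\I$. Then
\[
x_T=u_T-\gamma\sum_{k=0}^{T-1}\Phi_k\H_k(\B\G_kx_k-b).
\]
Replacing $\H_k$ by $\H_k'$ and $x_k$ by $u_k$ changes the right side by at most $\gamma\sum_{k<T}(10\gamma+30\gamma k)\leqslant15\gamma^2T^2$ in norm. Let $w_k=\one-u_k$ and $\C_k=\H_k'\B\G_k$. Using $\B\one-b\geqslant\B\one/2$, we obtain
\begin{equation}
\label{eq:expand}
\one-x_T\geqslant w_T+\gamma\sum_{k=0}^{T-1}\Phi_k\big(\tfrac12\H_k'\B\one-|\C_k|w_k\big)-15\gamma^2T^2\one .
\end{equation}

The vector $\Phi_k\H'_k\B\one$ is nonnegative. For $k<T-R$, it is at least $\sigma\one$, by \eqref{eq:reach} and Assumption \ref{asm:A}(iii). Next, $0\leqslant w_k\leqslant2\cdot\one$ and $w_{k+1}=\W_kw_k\geqslant\omega w_k$, while $\C_k$ has range $2R$ and norm at most $3$. For $k<m$ we use $|\C_k|w_k\leqslant6\cdot\one$. For $k\geqslant m$, Lemma \ref{lem:harnack} with $\rho=2R$ and $\ell=m/(2R)$ gives
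\[
|\C_k|w_k\leqslant3\omega^{-m}w_k+12R(1-\omega)^\ell\one\leqslant3\omega^{-m-1}w_{k+1}+\tfrac\sigma8\one .
\]
Since $\Phi_kw_{k+1}=w_T$, inequality \eqref{eq:expand} yields
\[
\one-x_T\geqslant\big(1-3\gamma T\omega^{-m-1}\big)w_T+\gamma\Big(\frac{\sigma(T-R)}2-\frac{\sigma T}8-6m-15\gamma T^2\Big)\one .
\]
By \eqref{eq:const}, the coefficient of $w_T$ is nonnegative, and each of $\sigma R/2+6m$ and $15\gamma T^2$ is at most $\sigma T/8$. Hence $x_T\leqslant(1-\gamma\sigma T/8)\one$. The same argument applied to $(-x_k,-b)$ completes the proof of \eqref{eq:block}.

Applying \eqref{eq:block} to successive blocks gives $\lVert x_{nT}\rVert\leqslant\max\{2Y,e^{-\gamma\sigma nT/8}\lVert x_0\rVert\}$. The first half of \eqref{eq:block} and $\tfrac32e^{\gamma\sigma T/8}\leqslant2$ now give \eqref{eq:absorb}. For \eqref{eq:Pk}, take $b=0$ and $Y=0$.
\end{proof}

The proof of Theorem \ref{thm:main} uses localized energy estimates. For a pixel $o$, let $\kappa$ be the row vector $\kappa(j)=2^{-|j-o|}$. Then $1\leqslant\kappa\one\leqslant17$. Every matrix $\M$ of range $R$ satisfies
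\begin{equation}
\label{eq:kappa}
\kappa|\M|\leqslant\Theta_0\lVert\M\rVert\kappa,\qquad\Theta_0=2^R(2R+1)^2 .
\end{equation}
Given an admissible reference matrix $\Wb$, write $\Var(u)=\Wb(u^2)-(\Wb u)^2$. We write $\osc(u)$ for the image $i\mapsto\osc_i(u)$.

\begin{lemma}
\label{lem:poincare}
On any grid, suppose that $\Sm\geqslant\Wb$ and $\kappa\Sm\leqslant\Theta\kappa$ for some $\Theta\geqslant1$. There is a constant $C_0$, depending only on $\omega,R,\Theta$, such that for every integer $t\geqslant0$ and every bounded $u$, the row vector $\mu=\kappa\Sm^t$ satisfies
\[
\mu\,\osc(u)^2\leqslant C_0\,\mu\Var(u).
\]
\end{lemma}

\begin{proof}
We have $\mu\Sm=(\kappa\Sm)\Sm^t\leqslant\Theta\mu$. So $\omega\mu(i)\leqslant\Theta\mu(j)$ if $|i-j|\leqslant1$, and $\mu(i)\leqslant(\Theta/\omega)^R\mu(j)$ if $|i-j|\leqslant R$. For $|j-j'|=1$,
\[
\Var(u)(j)=\tfrac12\sum_{l,l'}\overline W_{jl}\overline W_{jl'}\big(u(l)-u(l')\big)^2\geqslant\omega^2\big(u(j)-u(j')\big)^2 .
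\]
Each pixel of $\Lambda_i(R)$ is joined to $i$ by at most $R$ unit steps inside this box. Hence $\osc_i(u)^2\leqslant4R^2\omega^{-2}\sum_{j\in\Lambda_i(R)}\Var(u)(j)$. Multiply by $\mu(i)$ and sum over $i$.
\end{proof}

We come to the Liouville theorem. Gaussian heat kernel bounds can fail for random walks with time-dependent conductances, even uniformly elliptic ones \cite{HK16}, so we cannot appeal to them. We use instead the fact that the weights differ from $\Wb$ only where the image oscillates. The energy estimate for a truncation near the supremum follows the idea of De Giorgi \cite{DG57}. Liouville theorems for stationary solutions of other nonlinear averaging equations appear in \cite{AL22}.

We need two classical results.
\begin{itemize}
\item \emph{The Nash-Williams criterion} \cite[Section 2.5]{LP16}. Suppose that a vertex of a connected, locally finite network is separated from infinity by pairwise disjoint finite edge cutsets with total conductances $c_n$, where $\sum_n1/c_n=\infty$. Then the random walk on the network is recurrent.
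\item \emph{Orey's theorem} \cite{Orey62}. If $\Wb$ is the transition matrix of an irreducible, aperiodic, recurrent Markov chain on a countable set, then $\lVert(\nu-\nu')\Wb^t\rVert_1\to0$ as $t\to\infty$, for all probability vectors $\nu,\nu'$.
\end{itemize}

\begin{lemma}
\label{lem:liouville}
On a possibly infinite grid, let $\Wb$ be admissible and of the form in Assumption \ref{asm:W}(ii). Let $(u_k)_{k\leqslant0}$ be uniformly bounded images with $u_{k+1}=\W_ku_k$ for $k<0$, where $\W_k$ is admissible and
\begin{equation}
\label{eq:near}
\sum_j\big|(\W_k-\Wb)_{ij}\big|\leqslant L\osc_i(u_k)^2\qquad\text{for all }i.
\end{equation}
Then $u_k(i)$ depends on neither $k$ nor $i$.
\end{lemma}

\begin{proof}
Let $s$ and $s'$ be the supremum and infimum of $u_k(i)$ over all $k$ and $i$, and suppose that $s>s'$. Put $w_k=s\one-u_k\geqslant0$. Each $w_k$ is obtained from an earlier one by arbitrarily many admissible matrices. So Lemma \ref{lem:harnack} gives the following:
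\begin{itemize}
\item[$(*)$] For all $\rho\geqslant1$ and $\varepsilon>0$, there is $\eta>0$ such that, for all $k$ and $i$, $w_k(i)\leqslant\eta$ implies $w_k\leqslant\varepsilon$ on $\Lambda_i(\rho)$.
\end{itemize}

\emph{Step 1: comparison with $\Wb$ near the supremum.}
Let $C_0$ be the constant of Lemma \ref{lem:poincare} for $\Sm=\Wb$ and $\Theta=\Theta_0$. Fix $\varepsilon>0$ with $2L\varepsilon^2C_0\leqslant1$. By $(*)$ and $\omega w_k\leqslant w_{k+1}$, we can choose $0<\eta\leqslant\min\{\varepsilon,(s-s')/2\}$ such that
\begin{equation}
\label{eq:top}
w_{k+1}(i)<\eta\quad\Longrightarrow\quad\osc_i(u_k)\leqslant\varepsilon .
\end{equation}
Let $g_k=(\eta\one-w_k)_+$. Then $0\leqslant g_k\leqslant\eta\one$, and $g_{k+1}\leqslant\W_kg_k$ by convexity. We claim that
\begin{equation}
\label{eq:trunc}
g_{k+1}^2\leqslant(\Wb g_k)^2+2L\varepsilon^2\osc(g_k)^2 .
\end{equation}
Only pixels $i$ with $g_{k+1}(i)>0$ need checking. At such a pixel, $\osc_i(u_k)\leqslant\varepsilon$ by \eqref{eq:top}. Let $\hat g$ be the maximum of $g_k$ on $\Lambda_i(R)$. If $g_k$ is positive throughout this box, then $\osc_i(u_k)=\osc_i(g_k)$ and $\hat g\leqslant\varepsilon$. If not, then $\hat g=\osc_i(g_k)$. In both cases,
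\[
\hat g\,\osc_i(u_k)\leqslant\varepsilon\osc_i(g_k).
\]
The numbers $(\W_kg_k)(i)$ and $(\Wb g_k)(i)$ lie in $[0,\hat g]$. By \eqref{eq:diff} and \eqref{eq:near}, their squares differ by at most
\[
2\hat g\,L\osc_i(u_k)^2\osc_i(g_k)\leqslant2L\varepsilon^2\osc_i(g_k)^2 .
\]
This proves \eqref{eq:trunc}. Multiplying it by $\kappa\Wb^t$ and using Lemma \ref{lem:poincare}, we get
\begin{equation}
\label{eq:sub}
\kappa\Wb^t(g_{k+1}^2)\leqslant\kappa\Wb^t\big((\Wb g_k)^2+\Var(g_k)\big)=\kappa\Wb^{t+1}(g_k^2)
\end{equation}
for all $t\geqslant0$, all $k<0$ and every center $o$.

\emph{Step 2: two walks that stay apart.}
The mass of $\kappa$ outside $\Lambda_o(\rho)$ tends to zero as $\rho\to\infty$, uniformly in $o$. Since the infimum of $w_k(i)$ is zero, $(*)$ lets us choose $k_0$ and $o$ so that the probability vector $\nu=\kappa/(\kappa\one)$ satisfies $\nu(g_{k_0}^2)\geqslant\frac34\eta^2$. Iterating \eqref{eq:sub} gives $\nu\Wb^t(g_{k_0-t}^2)\geqslant\frac34\eta^2$ for all $t\geqslant0$. Therefore $\nu\Wb^t$ gives mass at least $3/4$ to
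\[
\{g_{k_0-t}>0\}\subseteq\{u_{k_0-t}>(s+s')/2\}.
\]
The sequence $(-u_k)$ also satisfies the hypotheses. So there are $k_1$ and a probability vector $\nu'$ such that $\nu'\Wb^t$ gives mass at least $3/4$ to $\{u_{k_1-t}<(s+s')/2\}$ for all $t\geqslant0$. After multiplying one of $\nu,\nu'$ by $\Wb^{|k_0-k_1|}$, we may assume that $k_0=k_1$. Then
\begin{equation}
\label{eq:apart}
\lVert(\nu-\nu')\Wb^t\rVert_1\geqslant1\qquad\text{for all }t\geqslant0 .
\end{equation}

\emph{Step 3: recurrence.}
The chain $\Wb$ is irreducible and aperiodic, and it is the random walk with conductances $K_{ij}\leqslant1$. On a finite grid it is recurrent. On an infinite grid, the sets of edges leaving $\Lambda_o(nr)$, for $n\geqslant1$, are pairwise disjoint cutsets with $O(n)$ edges each. So the chain is recurrent by the Nash-Williams criterion. Orey's theorem now contradicts \eqref{eq:apart}.
\end{proof}

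In the next two lemmas and in the proof of Theorem \ref{thm:main}, Assumptions \ref{asm:A} and \ref{asm:W} hold. An \emph{orbit} is a solution of \eqref{eq:iter} with $\W_k=\W(x_k)$, the \emph{parameters} are $r,R,\omega,L,\beta,Y$, and $\Wb=\W(0)$. If $\gamma\leqslant1/2$ and $\lVert x_k\rVert\leqslant3Y$, then
\begin{equation}
\label{eq:forcing}
\lVert x_{k+1}-\W(x_k)x_k\rVert\leqslant20\gamma Y .
\end{equation}
We convert the Liouville theorem into a uniform estimate by the usual compactness argument of regularity theory.

\begin{lemma}
\label{lem:flat}
For every $\varepsilon>0$, there is an integer $N\geqslant2$, depending only on $\varepsilon$ and the parameters, with the following property. If $\gamma\leqslant1/N$ and an orbit satisfies $\lVert x_l\rVert\leqslant3Y$ for $k-N\leqslant l\leqslant k$, then $\lVert\osc(x_k)\rVert\leqslant\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that no $N$ works. After shifting time, for each $N$ we have a problem with the given parameters on some grid $\Lambda^N$, a step size at most $1/N$, an orbit $(x^N_k)_{-N\leqslant k\leqslant0}$ bounded by $3Y$, and a pixel at which $\osc(x_0^N)>\varepsilon$. Take this pixel as the origin.

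Along a subsequence, each factor of $\Lambda^N$ is a fixed cycle, a cycle whose length tends to infinity, or an interval whose endpoints converge in $\mathbb Z\cup\{\pm\infty\}$. Hence there is a grid $\Lambda$ such that, for each $\rho$, the box $\Lambda_0^N(\rho)$ eventually coincides with $\Lambda_0(\rho)$. The pixel values of $x_k^N$, the entries of the weight matrices along the orbit, and the entries of the kernels in Assumption \ref{asm:W}(ii) are bounded. A diagonal argument makes all of them converge, to limits $u_k$, $\W_k$ and $\K$. Let $\Wb$ be the row normalization of $\K$.

At a given time and pixel, admissibility, \eqref{eq:forcing}, and \eqref{eq:lip} with $v=0$ involve only finitely many of these numbers. They therefore pass to the limit, as do the symmetry and the bounds of the kernel. In particular, $u_{k+1}=\W_ku_k$ and \eqref{eq:near} holds. Lemma \ref{lem:liouville} shows that $u_0$ is constant, whereas $\osc_0(u_0)\geqslant\varepsilon$.
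\end{proof}

It remains to compare two flat orbits. The contraction in \eqref{eq:Pk} is only of order $\gamma$ per iteration. The nonlinear error per iteration has relative size up to order $\varepsilon^2$, which may be much larger than $\gamma$. The remedy is that squared oscillations have a bounded weighted sum over $O(1/\gamma)$ iterations. This is a discrete analogue of the BMO estimates used for backward stochastic differential equations with quadratic growth \cite{Tev08}.

\begin{lemma}
\label{lem:contract}
There are $\varepsilon>0$ and $\delta_1\in(0,\delta_0]$, depending only on the parameters, with the following property. Let $\gamma\leqslant\delta_1$ and $\tau=\lceil17/(\gamma\sigma)\rceil$. Suppose that for $0\leqslant k\leqslant\tau$, two orbits $x_k,\tilde x_k$ have norm at most $3Y$ and local oscillation at most $\varepsilon$ at every pixel. Then $v_k=x_k-\tilde x_k$ satisfies
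\[
\max_{k\leqslant\tau}\lVert v_k\rVert\leqslant4\lVert v_0\rVert,\qquad\lVert v_\tau\rVert\leqslant\tfrac12\lVert v_0\rVert .
\]
\end{lemma}

\begin{proof}
Let $\delta_1=\min\{\delta_0,1/(2\Theta_0)\}$ and $\varepsilon\leqslant1$. The letter $C$ denotes constants that depend only on the parameters, and not on $\gamma$ or $\varepsilon$. Let $\overline\H,\overline\G$ be the matrices \eqref{eq:cases} formed from $\Wb$, and set
\[
\overline\P=\Wb-\gamma\overline\H\B\overline\G,\qquad\Sm=\Wb+\gamma|\overline\H|\,|\B|\,|\overline\G| .
\]
Then $\Sm\geqslant\Wb$, $\Sm\geqslant|\overline\P|$ and $\lVert\Sm\rVert\leqslant1+6\gamma$. The Neumann series and \eqref{eq:kappa} give $\kappa|\J|\leqslant2\kappa$. Consequently $\kappa\Sm\leqslant(\Theta_0+3\Theta_0^3)\kappa$ in all three cases, and Lemma \ref{lem:poincare} applies.

Fix a center $o$ and a time $1\leqslant t\leqslant\tau$, and put $\mu_k=\kappa\Sm^{t-k}$ for $0\leqslant k\leqslant t$. For a sequence of nonnegative images $\phi_k$, write
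\[
\langle\phi\rangle=\sum_{k=0}^{t-1}\mu_{k+1}\phi_k .
\]
Since $\mu_k\one\leqslant17(1+6\gamma)^\tau\leqslant C$, we have $\langle\one\rangle\leqslant C/\gamma$.

\emph{Step 1: an energy inequality.}
Suppose that $u_{k+1}=\Wb u_k+c_k$ and that $\lVert u_k\rVert\leqslant U$ for $k\leqslant t$. Then $u_{k+1}^2-(\Wb u_k)^2\leqslant2U|c_k|$, and so
\[
\Var(u_k)\leqslant\Sm(u_k^2)-u_{k+1}^2+2U|c_k| .
\]
Multiply by $\mu_{k+1}$ and sum over $k<t$. The first two terms telescope because $\mu_{k+1}\Sm=\mu_k$. By Lemma \ref{lem:poincare},
\begin{equation}
\label{eq:energy}
\langle\osc(u)^2\rangle\leqslant C\big(U^2+U\langle|c|\rangle\big).
\end{equation}

\emph{Step 2: the energy of each orbit.}
Take $u_k=x_k$ and $U=3Y$. By \eqref{eq:lip}, \eqref{eq:diff} and \eqref{eq:forcing}, we have $|c_k|\leqslant L\varepsilon\osc(x_k)^2+20\gamma Y\one$. Thus \eqref{eq:energy} gives $\langle\osc(x)^2\rangle\leqslant C+C\varepsilon\langle\osc(x)^2\rangle$. For small $\varepsilon$, the last term can be moved to the left. The same holds for $\tilde x$. With $\psi_k=\osc(x_k)+\osc(\tilde x_k)$, we conclude that
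\begin{equation}
\label{eq:psi}
\lVert\psi_k\rVert\leqslant2\varepsilon,\qquad\langle\psi^2\rangle\leqslant C .
\end{equation}

\emph{Step 3: the difference of the orbits.}
Let $V=\max_{k\leqslant\tau}\lVert v_k\rVert$, and mark the matrices of the second orbit with a tilde. Subtracting the two updates gives
\begin{equation}
\label{eq:v}
v_{k+1}=\overline\P v_k+q_k-\gamma q_k',
\end{equation}
where
\begin{align*}
q_k&=(\W_k-\Wb)v_k+(\W_k-\widetilde\W_k)\tilde x_k,\\
q_k'&=(\H_k\B\G_k-\overline\H\B\overline\G)v_k+\H_k(\B\G_k\tilde x_k-b)-\widetilde\H_k(\B\widetilde\G_k\tilde x_k-b).
\end{align*}
By \eqref{eq:lip}, $\lVert\W_k-\Wb\rVert\leqslant L\varepsilon^2$ and $\lVert\W_k-\widetilde\W_k\rVert\leqslant4L\varepsilon V$. The matrices in \eqref{eq:cases} are $2$-Lipschitz functions of the weight matrix, so $\lVert q_k'\rVert\leqslant C\varepsilon V$. By \eqref{eq:lip} and \eqref{eq:diff},
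\begin{equation}
\label{eq:q}
|q_k(i)|\leqslant2L\psi_k(i)^2\osc_i(v_k)\leqslant4L\varepsilon\,\psi_k(i)\osc_i(v_k).
\end{equation}

Put $E=\langle|q|\rangle$. Apply \eqref{eq:energy} with $u_k=v_k$ and $U=V$. Here $|c_k|\leqslant|q_k|+C\gamma V\one$, so
\[
\langle\osc(v)^2\rangle\leqslant C(V^2+VE)\leqslant C(V+E)^2 .
\]
By \eqref{eq:q}, the Cauchy--Schwarz inequality and \eqref{eq:psi},
\[
E\leqslant4L\varepsilon\langle\psi^2\rangle^{1/2}\langle\osc(v)^2\rangle^{1/2}\leqslant C\varepsilon(V+E).
\]
Hence $E\leqslant C\varepsilon V$ for small $\varepsilon$.

Since $\kappa(o)=1$, row $o$ of $|\overline\P^{\,t-1-k}|$ is at most $\mu_{k+1}$. Solving \eqref{eq:v} and using \eqref{eq:Pk}, we find
\[
|v_t(o)|\leqslant\lVert\overline\P^{\,t}\rVert\lVert v_0\rVert+E+\gamma\langle|q'|\rangle\leqslant2e^{-\gamma\sigma t/8}\lVert v_0\rVert+C\varepsilon V .
\]
The constant depends on neither $o$ nor $t$. Choose $\varepsilon$ so that also $C\varepsilon\leqslant1/16$. Then $V\leqslant2\lVert v_0\rVert+V/16$, whence $V\leqslant4\lVert v_0\rVert$. At $t=\tau$, the inequality $2e^{-17/8}\leqslant1/4$ gives $\lVert v_\tau\rVert\leqslant\lVert v_0\rVert/2$.
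\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:main}}]
Take $\varepsilon,\delta_1$ from Lemma \ref{lem:contract}, and then $N$ from Lemma \ref{lem:flat}. Set $\delta=\min\{\delta_1,1/N\}$ and let $\gamma<\delta$. Let $k_0\geqslant0$ be the least integer with $2e^{-\gamma\sigma k_0/8}\lVert x_0\rVert\leqslant3Y$, and put $k_1=k_0+N$. By Theorem \ref{thm:stable} and Lemma \ref{lem:flat}, we have $\lVert x_k\rVert\leqslant3Y$ and $\lVert\osc(x_k)\rVert\leqslant\varepsilon$ for all $k\geqslant k_1$.

Apply Lemma \ref{lem:contract} on successive blocks to the orbit and its shift by $l$ steps. Since $\tau\leqslant18/(\gamma\sigma)$,
\begin{equation}
\label{eq:cauchy}
\lVert x_k-x_{k+l}\rVert\leqslant24Y\,2^{-\lfloor(k-k_1)/\tau\rfloor}\leqslant48Ye^{-\gamma\sigma(k-k_1)/30}\qquad(k\geqslant k_1,\ l\geqslant0).
\end{equation}
So the orbit converges. Its limit $x^\star$ is a fixed point, because $\W(\cdot)$ is continuous by \eqref{eq:lip}. Every fixed point is a constant orbit, and hence has norm at most $3Y$ and local oscillation at most $\varepsilon$. Lemma \ref{lem:contract} then shows that the fixed point is unique.

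The minimality of $k_0$ gives $e^{\gamma\sigma k_0/8}\leqslant\max\{1,\lVert x_0\rVert/Y\}$. As $\gamma N\leqslant1$, it follows that
\begin{equation}
\label{eq:entry}
Ye^{\gamma\sigma k_1/30}\leqslant e^{1/30}\max\{Y,\lVert x_0\rVert\}.
\end{equation}
For $k\geqslant k_1$, we obtain \eqref{eq:rate} from \eqref{eq:cauchy}, \eqref{eq:entry} and $48e^{1/30}<50$. For $k<k_1$, inequality \eqref{eq:absorb} gives
\[
\lVert x_k-x^\star\rVert\leqslant6Ye^{\gamma\sigma(k_1-k)/30}+2e^{-\gamma\sigma k/8}\lVert x_0\rVert,
\]
and \eqref{eq:rate} again follows from \eqref{eq:entry}.
\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:nlm}}]
(i) Apply Theorem \ref{thm:main} to the denoiser \eqref{eq:nlm} with $\Delta=2\max\{3Y,2M\}$, using Proposition \ref{prop:check}(i). If $\lVert x_0\rVert\leqslant M$, then \eqref{eq:absorb} gives $\lVert x_k\rVert\leqslant\Delta/2$ for all $k$. So $d_{ij}(x_k)\leqslant\Delta$, and the orbit coincides with the one for $\Delta=\infty$.

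(ii) We return to the notation of \eqref{eq:ista} and take $\gamma\leqslant1$. The matrix $\B$ is diagonal with entries in $\{0,1\}$, so $0\leqslant\I-\gamma\B\leqslant\I$ and we may take $\beta=1$. Let $w_k=(|x_k|-Y\one)_+$. From $|b|\leqslant Y\B\one$ we get
\[
|z_k|-Y\one\leqslant(\I-\gamma\B)w_k,\qquad w_{k+1}\leqslant\W_k(\I-\gamma\B)w_k .
\]
Thus $x_k$ and $z_k$ are bounded, and all $\W_k$ are admissible with some constant $\omega'>0$ that may depend on $x_0$. By \eqref{eq:reach},
\begin{equation}
\label{eq:kill}
\big\lVert\W_{k+R-1}(\I-\gamma\B)\cdots\W_k(\I-\gamma\B)\big\rVert\leqslant\big\lVert\W_{k+R-1}\cdots\W_k(\one-\gamma\B\one)\big\rVert\leqslant1-\gamma(\omega')^R .
\end{equation}
Hence $w_k\to0$, and eventually $\lVert x_k\rVert,\lVert z_k\rVert\leqslant2Y$. Part (i) with $M=2Y$ finishes the proof.

(iii) The proof of (ii) uses $\Delta=8Y$. For all $h\geqslant1$, we may use the same constants $\omega=\alpha e^{-64Y^2}(2r+1)^{-2}$ and $L=2$. So one threshold $\delta\leqslant1$ works in (ii) for all $h\geqslant1$, and it remains to treat $\delta\leqslant\gamma\leqslant1$.

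As shown in (ii), along any two orbits the images $x_k,z_k,\tilde x_k,\tilde z_k$ eventually have norm at most $2Y$. From then on, the weights are admissible with constant $\omega$. The difference $v_k=x_k-\tilde x_k$ satisfies $\lVert z_k-\tilde z_k\rVert\leqslant\lVert v_k\rVert$ and
\[
v_{k+1}=\W_k(\I-\gamma\B)v_k+(\W_k-\widetilde\W_k)\tilde z_k .
\]
By \eqref{eq:lip} with $L=2/h^2$, the last term has norm at most $\theta\lVert v_k\rVert$, where $\theta=64Y^2/h^2$. In particular, $\lVert v_{k+l}\rVert\leqslant(1+\theta)^l\lVert v_k\rVert$. Using \eqref{eq:kill} with $\omega$ in place of $\omega'$, we obtain
\[
\lVert v_{k+R}\rVert\leqslant\Big(1-\delta\omega^R+\theta\sum_{l=0}^{R-1}(1+\theta)^l\Big)\lVert v_k\rVert=\big((1+\theta)^R-\delta\omega^R\big)\lVert v_k\rVert .
\]
Choose $h_0\geqslant1$ so that this factor is less than one for all $h\geqslant h_0$. Comparing an orbit with its shift by one step proves linear convergence. Comparing two arbitrary orbits shows that they have the same limit.
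\end{proof}

\begin{thebibliography}{99}

\bibitem{VBW13} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{Sree16} S.~Sreehari \emph{et al.}, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \emph{IEEE Trans. Comput. Imaging}, vol.~2, no.~4, 2016.

\bibitem{BCM05} A.~Buades, B.~Coll, and J.-M. Morel, ``A non-local algorithm for image denoising,'' in \emph{Proc. IEEE CVPR}, 2005.

\bibitem{GC20} R.~G. Gavaskar and K.~N. Chaudhury, ``Plug-and-play ISTA converges with kernel denoisers,'' \emph{IEEE Signal Process. Lett.}, vol.~27, 2020. arXiv:2004.03145.

\bibitem{BC25} D.~Banerjee and K.~N. Chaudhury, ``On the Schur stability of some image reconstruction operators,'' arXiv:2509.06715.

\bibitem{NGC21} P.~Nair, R.~G. Gavaskar, and K.~N. Chaudhury, ``Fixed-point and objective convergence of plug-and-play algorithms,'' \emph{IEEE Trans. Comput. Imaging}, vol.~7, 2021. arXiv:2104.10348.

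\bibitem{GAC21} R.~G. Gavaskar, C.~D. Athalye, and K.~N. Chaudhury, ``On plug-and-play regularization using linear denoisers,'' \emph{IEEE Trans. Image Process.}, vol.~30, 2021. arXiv:2105.05177.

\bibitem{ACK23} C.~D. Athalye, K.~N. Chaudhury, and B.~Kumar, ``On the contractivity of plug-and-play operators,'' \emph{IEEE Signal Process. Lett.}, vol.~30, pp. 1447--1451, 2023.

\bibitem{SKAC25} A.~Sinha, B.~Kumar, C.~D. Athalye, and K.~N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318.

\bibitem{MSC26} T.~Mukherjee, A.~Sinha, and K.~N. Chaudhury, ``Trainable symmetric stochastic denoisers for convergent image reconstruction,'' arXiv:2612.45010.

\bibitem{CWE17} S.~H. Chan, X.~Wang, and O.~A. Elgendy, ``Plug-and-play ADMM for image restoration: Fixed-point convergence and applications,'' \emph{IEEE Trans. Comput. Imaging}, vol.~3, no.~1, 2017.

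\bibitem{Ryu19} E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin, ``Plug-and-play methods provably converge with properly trained denoisers,'' in \emph{Proc. ICML}, 2019.

\bibitem{HLP22} S.~Hurault, A.~Leclaire, and N.~Papadakis, ``Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization,'' in \emph{Proc. ICML}, 2022.

\bibitem{Wolf63} J.~Wolfowitz, ``Products of indecomposable, aperiodic, stochastic matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, pp. 733--737, 1963.

\bibitem{HK16} R.~Huang and T.~Kumagai, ``Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances,'' \emph{Electron. Commun. Probab.}, vol.~21, 2016. arXiv:1506.02193.

\bibitem{DG57} E.~De~Giorgi, ``Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari,'' \emph{Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat. (3)}, vol.~3, pp. 25--43, 1957.

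\bibitem{AL22} T.~Adamowicz and J.~G. Llorente, ``The Liouville theorem for discrete symmetric averaging operators,'' arXiv:2204.12295.

\bibitem{LP16} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Orey62} S.~Orey, ``An ergodic theorem for Markov chains,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~1, pp. 174--176, 1962.

\bibitem{Tev08} R.~Tevzadze, ``Solvability of backward stochastic differential equations with quadratic growth,'' \emph{Stochastic Process. Appl.}, vol.~118, pp. 503--515, 2008.

\end{thebibliography}

\end{document}
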